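# The Optimal Rate for Non-smooth Non-convex Coupled Compositional Optimization under a Rank Condition Is ε⁻²

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wang, Yang, Lin and Yang compute a nearly $\epsilon$-stationary solution of a non-smooth non-convex finite-sum coupled compositional problem with $O(n\epsilon^{-5})$ stochastic oracle calls. They assume a rank condition: below some accuracy level $c$, the inner Jacobian has least singular value at least $\sqrt\delta$ at stationary solutions of the smoothed objective. We determine how far their bound can be improved under this condition. (i) As $\epsilon\to0$, the optimal number of calls is $(1+o(1))\,n^2/(\delta\epsilon^2)$. Thus the exponent drops from 5 to 2, and our upper and lower bounds agree in the leading constant. (ii) For fixed $n$ and small fixed $\delta$, the complexity is $\tilde\Theta(c^{-4}+\epsilon^{-2})$, uniformly in $c$ and $\epsilon$. At $c=\epsilon$ it is $\tilde\Theta(n\epsilon^{-4})$. The upper bounds allow weakly convex outer functions and need only bounded variance. The lower bounds hold for all randomized algorithms, even with convex outer functions and mean-square smooth oracles.

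## 1 Introduction

We study *finite-sum coupled compositional optimization* (FCCO),

$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^n f_i(g_i(w)).\tag{1}$$

The outer functions $f_i:\mathbb R^{d_1}\to\mathbb R$ are known and may be non-smooth. The inner functions $g_i(w)=\mathbb E\,g_i(w,\xi)$ are smooth and are accessed through samples.

Problems of this form arise in ranking and robust learning [2, 3]. Chen et al. [1] replace each $f_i$ by its Moreau envelope and minimize the result with two methods, SONEX and ALEXR2. To obtain a nearly $\epsilon$-stationary solution of (1), they impose a rank condition with parameters $c$ and $\delta$ [1, Assumption 4.3]. The resulting cost is $\tilde O(n\epsilon^{-5})$ oracle calls [1, Corollaries 4.8 and 4.11]. They give no lower bound. We ask for the true complexity of the class that their assumptions define.

**Table 1.** Oracle calls for a nearly $\epsilon$-stationary solution. C: convex. WC: weakly convex. SM: smooth. MLC0: mean Lipschitz sample values. MSS: mean-square smooth samples.

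| Result | $f_i$ | $g_i$ | Rank condition | Calls |
|---|---|---|---|---|
| SONX [3] | WC, monotone | WC, MLC0 | No | $O(\epsilon^{-6})$ for fixed $n$ |
| SONEX [1] | WC | SM, MLC0 | Yes | $O(n\epsilon^{-5})$ |
| ALEXR2 [1] | C | SM | Yes | $\tilde O(n\epsilon^{-5})$ |
| Theorem 4.1 | WC | SM | Yes | $(1+o(1))\,n^2/(\delta\epsilon^2)$ |
| Theorem 5.1 | C | SM, MLC0, MSS | Yes | at least $n^2/(\delta\epsilon^2)-\pi^2n$ |
| Theorem 5.2 | C | SM, MLC0, MSS | Yes | $\Omega(n/c^4)$ |

**Novelty.** In [1], the rank condition serves only to interpret the output. We use it during the optimization. Where the Jacobian has full row rank, the inner values can be steered in any direction. We therefore descend on the known outer function, which involves no noise, and let $w$ follow at an accuracy independent of $\epsilon$. The difficulty is that the condition is local and the outer function is non-convex, so the path may lose full rank many times. For the lower bound in $c$, the difficulty is to build a hard instance whose Jacobian is well conditioned at every stationary solution.

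**Contributions and Significance.** We obtain the exact asymptotic complexity of the class studied in [1], including its quadratic dependence on $n$. We also show that $c$, which is absent from the bounds of [1], governs the transition from $\epsilon^{-4}$ to $\epsilon^{-2}$. Throughout the accuracy range of [1], our bound is smaller than $n\epsilon^{-5}$ by a factor of at least $\tilde\Omega(1/\epsilon)$.

## 2 Related work

**FCCO.** For smooth outer functions, variance reduction gives the rate $\epsilon^{-3}$, and faster rates under a Polyak–Łojasiewicz condition [4]. For one convex non-smooth outer function, stochastic prox-linear methods use $O(\epsilon^{-5})$ samples [6, 7]. Wang and Yang [5] prove lower bounds for convex FCCO within a class of first-order update schemes.

**Surjective Jacobians.** The solvability of equations with a surjective derivative goes back to Graves [8]. Nesterov [9], Polyak and Tremba [10], and Pillutla et al. [11] use surjectivity to analyze Newton and Gauss–Newton methods for equations or convex outer functions. Hidden convexity [12] also exploits an invertible inner map under a convex outer function. Here the inner values are noisy, surjectivity holds only locally, and the outer function needs neither convexity nor a growth condition. Our descent step is the standard prox-linear step [13], and our continuation step is a local form of Ekeland's variational principle.

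**Lower bounds.** Smooth stochastic minimization requires $\Omega(\epsilon^{-4})$ calls [15]. Stochastic nonconvex–concave problems require $\Omega(\epsilon^{-6})$ calls for zero-respecting methods [16]. Neither result imposes a rank condition. Our construction borrows sequentially hidden directions from [14], Bernoulli disclosure from [15], and the hiding of a direction inside a cone from [17]. Random sign vectors are also used as hidden directions in [18].

## 3 Preliminaries

Norms are Euclidean or operator norms. Write $A^\dagger$ for the pseudoinverse and $\sigma(A)=\min_{\|y\|=1}\|A^\top y\|$. Let $\mathbf g=(g_1,\dots,g_n)$, with Jacobian $\nabla\mathbf g\in\mathbb R^{nd_1\times d}$. Define

$$f_\lambda(u)=\min_v\Big\{f(v)+\frac{\|u-v\|^2}{2\lambda}\Big\},\qquad F_\lambda(w)=\frac1n\sum_{i=1}^n f_{i,\lambda}(g_i(w)).$$

**Definition 3.1.** Let $S_\epsilon=\{w:\operatorname{dist}(0,\partial F(w))\le\epsilon\}$. A point is *nearly $\epsilon$-stationary* if it is within distance $\epsilon$ of $S_\epsilon$.

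We normalize to one the Lipschitz, curvature, variance and gap parameters, which [1] treats as constants.

**Assumption 3.2.** Each $f_i$ is 1-Lipschitz and 1-weakly convex. Each $g_i$ is 1-Lipschitz with a 1-Lipschitz Jacobian. Also $F(0)-\inf F\le1$.

**Assumption 3.3.** A call specifies an index $i$ and at most two points. It returns $g_i(\cdot,\xi)$ and $\nabla g_i(\cdot,\xi)$ at these points, for one fresh sample $\xi$. Both estimators are unbiased and have variance at most 1, in Frobenius norm for the Jacobian.

**Assumption 3.4** (the rank condition of [1]). For every $\lambda\in(0,c]$ and every $w$,

$$\|\nabla F_\lambda(w)\|\le\lambda\quad\Longrightarrow\quad\sigma(\nabla\mathbf g(w))^2\ge\delta.$$

Throughout, $0<\delta<1$, $0<c\le1/2$ and

$$0<\epsilon\le\min\{c,\delta/n\}.\tag{2}$$

Let $N^*=N^*(n,\delta,c,\epsilon)$ be the least number of calls with which a randomized algorithm can guarantee

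$$\mathbb E\operatorname{dist}(\hat w,S_\epsilon)^2\le\epsilon^2$$

on all instances satisfying Assumptions 3.2–3.4, in all dimensions. The algorithm knows the parameters and the $f_i$.

**Remark.** Range (2) contains the range $\epsilon\le\min\{c,\delta^2/(16n)\}$ of [1, Theorem 4.4]. That paper measures Jacobian noise in operator norm. This agrees with Assumption 3.3 when $d_1=1$. In general it multiplies the constant $C$ in Theorem 4.1 by at most $d_1$ and leaves the leading term unchanged.

## 4 Optimization under the Rank Condition

Put

$$G=\mathbf g/\sqrt n,\qquad J=\nabla G,\qquad h(u)=\frac1n\sum_i f_i(\sqrt n\,u_i),\qquad s=\sqrt{\delta/n}.\tag{3}$$

Then $F=h\circ G$, $F_\lambda=h_\lambda\circ G$ and $\partial F=J^\top\partial h(G)$. The maps $G,J,h$ are 1-Lipschitz, and $h$ is 1-weakly convex. A *sweep* consists of one call to each block at a common point. It gives unbiased estimates of $G$ and $J$ with variance at most 1. The conclusion of Assumption 3.4 reads $\sigma(J(w))\ge s$.

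### 4.1 A descent and continuation method

Set $\kappa=10^{-4}$ and

$$\lambda=\min\{c,s\},\quad H=h_\lambda,\quad a=\kappa\lambda,\quad\theta=\kappa s^2,\quad\tau=\kappa^2\min\{\lambda^{3/2},s^2\},$$

$$\gamma=\sqrt\epsilon/s\le1,\qquad\eta=\kappa\gamma^{3/2}s^3.$$

We write $X\approx_bY$ when $X$ is an estimate of $Y$ with error at most $b$. The routine $\mathrm{Solve}(w,t,b)$ is a chord Newton method that returns a nearby $w'$ with $\|G(w')-t\|\le b$. Appendix A describes the estimates and the routine.

**Algorithm 1.** Start at step 1 with $w=0$.

*Descent.*

1. Obtain $u\approx_\tau G(w)$ and $A\approx_aJ(w)$. Let $\Delta$ minimize $H(u+A\Delta)+6\|\Delta\|^2$.
2. If $\|\Delta\|>a$, set $w\leftarrow w+\Delta$ and go to step 1. Otherwise replace $u$ by a minimizer of $H$ over the ball of radius $\tau$ about $u$.

*Continuation.*

3. Obtain $A\approx_{\kappa s}J(w)$. If $\sigma(A)<s/2$, put $y=\nabla H(u)$, set $w\leftarrow\mathrm{Solve}(w,u-\tau y/\|y\|,\tau)$, and go to step 1. Here $0/0=0$.
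4. Obtain $\hat G\approx_{\theta/2}G(w)$. Let $\Delta$ minimize $H(u+A\Delta)+\kappa\epsilon\|\Delta\|$ over $\|\Delta\|\le\kappa s$. Set
$$(w,u)\leftarrow\big(w+\Delta+A^\dagger(u-\hat G),\ u+A\Delta\big).$$
If $\|\Delta\|=\kappa s$, go to step 3.

*Final estimate.*

5. Put $t=u-\lambda\nabla H(u)$ and $w_1=\mathrm{Solve}(w,t,\eta)$. Obtain $A_1\approx_\eta J(w_1)$.
6. Let $\bar G$ be the mean of $\lceil(1+\gamma)^2/(s\epsilon)^2\rceil$ fresh sweeps at $w_1$. Output $\hat w=w_1+A_1^\dagger\Pi(t-\bar G)$, where $\Pi$ projects onto the ball of radius $\eta$ about the origin.

### 4.2 Complexity

**Theorem 4.1.** There is an absolute constant $C$ such that, under (2) and with $L=\log(2/\epsilon)$,

$$N^*\le\frac{n^2}{\delta\epsilon^2}\Big(1+CL\sqrt{\frac{n\epsilon}{\delta}}\Big)+\frac{CLn}{c^3\max\{\epsilon,\ c\sqrt{\delta/n}\}}.$$

**Remark.** The proof is in Appendix B. Algorithm 1 evaluates each sample at only one point and does not need the MLC0 condition of [1]. Its subproblems use no oracle calls, and they are convex when the $f_i$ are convex.

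## 5 Lower Bounds

The instances in this section have convex outer functions. Their oracles also satisfy

$$\mathbb E\|g_i(w,\xi)-g_i(w',\xi)\|^2\le\|w-w'\|^2,\qquad\mathbb E\|\nabla g_i(w,\xi)-\nabla g_i(w',\xi)\|^2\le\|w-w'\|^2.\tag{4}$$

The bounds therefore apply to variance-reduced methods too.

**Theorem 5.1.** Under (2), $N^*\ge n^2/(\delta\epsilon^2)-\pi^2n$.

The next theorem measures the cost of reaching the region where the rank condition applies.

**Theorem 5.2.** There is an absolute constant $\kappa_0>0$ with the following property. Let $\delta\le\kappa_0$ and $\epsilon\le c\le\kappa_0/n$. For every randomized algorithm making at most $\kappa_0n/c^4$ calls, some instance satisfying Assumptions 3.2–3.4 and (4) has

$$\Pr\{\operatorname{dist}(\hat w,S_\epsilon)\ge1\}\ge1/2.$$

The instance has $d_1=O(1+\log(1/c)/n)$. If $n\ge\kappa_0^{-1}\log(1/c)$, one can take $d_1=1$ and $f_i=|\cdot|$.

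Both proofs are in Appendix C. The three theorems give the following.

**Corollary 5.3.** Assume (2).

1. For fixed $n,\delta,c$, we have $\lim_{\epsilon\to0}\epsilon^2N^*=n^2/\delta$.
2. For fixed $n$ and fixed $\delta\le\kappa_0$, we have $N^*=\tilde\Theta(c^{-4}+\epsilon^{-2})$, uniformly in $c$ and $\epsilon$.
3. For $c=\epsilon$ and $\delta\le\kappa_0$, we have $N^*=\tilde\Theta(n\epsilon^{-4})$, uniformly in $n,\delta,\epsilon$.

Here $\tilde\Theta$ hides one factor $\log(2/\epsilon)$.

## 6 Conclusions and Discussion

Under the rank condition of [1], the rate $\epsilon^{-5}$ improves to $\epsilon^{-2}$ and no further. The result has three limitations.

- It counts oracle calls. Algorithm 1 solves linear systems, so its steps cost more than momentum updates.
- The terms involving $c$ in Theorems 4.1 and 5.2 differ by a factor $L\min\{c/\epsilon,\sqrt{n/\delta}\}$. We have not closed this gap.
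- Assumption 3.4 concerns all inner functions of (1). It does not cover an additional smooth term exempt from the rank condition, as in the constrained problems of [1, Section 5]. That setting contains ordinary smooth stochastic minimization.

## A Proofs of Technical Lemmas

We use standard properties of the Moreau envelope. Since $\lambda\le1/2$, the function $H$ is 1-Lipschitz, $h-\lambda/2\le H\le h$, and $\nabla H(u)\in\partial h(u-\lambda\nabla H(u))$. Also,

$$-\|v\|^2\le H(u+v)-H(u)-\langle\nabla H(u),v\rangle\le\frac{\|v\|^2}{2\lambda}.\tag{5}$$

If $\|A-J(w)\|\le b$, smoothness gives

$$\|G(w+x)-G(w)-Ax\|\le b\|x\|+\|x\|^2/2.\tag{6}$$

All estimates except $\bar G$ use the geometric median of means [19]. For i.i.d. vectors in a Hilbert space with variance at most $V$, it estimates the mean within $b$, with probability $1-p$, from $O((1+V/b^2)\log(2/p))$ samples.

The algorithm makes only $\mathrm{poly}(1/\epsilon)$ estimates. We can therefore take $\log(2/p)=O(L)$ and make the probability of any failure at most $\epsilon^5/C_1$, for any prescribed absolute constant $C_1$. Until the end of Appendix B, we assume that no estimate fails.

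The first lemma combines sampling on a segment, as in [20], with binary-tree aggregation [21].

**Lemma A.1 (tracking).** Let $0<b\le1$. Along an adaptively drawn polygonal path, one can maintain an estimate of $G$ at the current point with error at most $b$. By the time the path has length $\ell$, this costs $O((1+\ell)b^{-2}L)$ sweeps.

*Proof.* Let $U$ be uniform on $[0,1]$. A sampled Jacobian at $w+U(w'-w)$, multiplied by $w'-w$, is unbiased for $G(w')-G(w)$. Its second moment is at most $2\|w'-w\|^2$.

Parametrize the path $w(t)$ by arclength, and let $K=\lceil\log_2(2/b)\rceil$. At integer $t$, estimate $G(w(t))$ directly within $b/4$. If $t$ is an odd multiple of $2^{-k}$ with $1\le k\le K$, estimate $G(w(t))-G(w(t-2^{-k}))$ within $b2^{-k/4}/24$. Add this to the estimate stored at $t-2^{-k}$.

Each stored estimate uses each level at most once, so its error is at most $b/4+\frac b{24}\sum_{k\ge1}2^{-k/4}\le b/2$. The latest grid point is within $b/2$ of the current point, which gives the stated accuracy.

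Level $k$ costs $O(\ell2^k(1+2^{-3k/2}b^{-2})L)$ sweeps. Sum over $k\le K$ and add the direct estimates. ∎

**Lemma A.2 (Graves [8]).** Suppose $\sigma(A)\ge\mu$, and $\|J-A\|\le\nu<\mu$ on the ball of radius $R$ about $w$. If $\|G(w)-t\|\le(\mu-\nu)R$, then $G(w')=t$ for some $w'$ with $\|w'-w\|\le\|G(w)-t\|/(\mu-\nu)$.

*Proof.* Iterate $w\leftarrow w+A^\dagger(t-G(w))$. Each step has length at most the residual divided by $\mu$, and it contracts the residual by the factor $\nu/\mu$. The geometric sum of the step lengths keeps the iterates in the ball and gives the bound. ∎

**Lemma A.3 (Solve).** Suppose $\sigma(J(w))\ge s/3$, $\|G(w)-t\|\le3\theta$ and $0<b\le\theta$. Then $O(b^{-2}L)$ sweeps suffice to find $w'$ with $\|G(w')-t\|\le b$, along a path of length at most $30\kappa s$. The procedure uses one Jacobian estimate of accuracy $\kappa s$, and no value estimate needs accuracy better than $b/4$.

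*Proof.* Obtain $A\approx_{\kappa s}J(w)$, so that $\sigma(A)\ge s/4$. Put $x_0=w$ and $\rho_k=3\theta2^{-k}$. While $\rho_k>b$, obtain $\hat G\approx_{\rho_k/4}G(x_k)$ and set $x_{k+1}=x_k+A^\dagger(t-\hat G)$.

Assume inductively that $\|G(x_k)-t\|\le\rho_k$. The step has length at most $5\rho_k/s$, and these bounds sum to at most $30\kappa s$. Hence $\|J-A\|\le31\kappa s$ along the path. The next residual is at most $\rho_k/4+155\kappa\rho_k\le\rho_{k+1}$. The sampling costs form a geometric series. ∎

## B Convergence Analysis of Algorithm 1

### B.1 The two phases

**Lemma B.1 (descent).** In step 1, if $\|\Delta\|>a$, then $F_\lambda(w+\Delta)\le F_\lambda(w)-\|\Delta\|^2$. Otherwise $\sigma(J(w))\ge0.9s$.

*Proof.* Put $e=G(w)-u$, $y=\nabla H(u+A\Delta)$ and $B=H(u+A\Delta)+\langle y,e\rangle$. Optimality gives $A^\top y=-12\Delta$. By (6), for every $x$,

$$|F_\lambda(w+x)-H(u+e+Ax)|\le a^2/2+\|x\|^2.$$

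Expand $H$ about $u+A\Delta$ using (5). Since $\|A\|\le2$, $\tau^2/(2\lambda)\le a^2/2$ and $2\tau^2\le a^2/2$, we get

$$F_\lambda(w+\Delta)\le B+\|\Delta\|^2+a^2,\tag{7}$$

$$F_\lambda(w+x)\ge B-12\langle\Delta,x-\Delta\rangle-8\|x-\Delta\|^2-\|x\|^2-a^2.\tag{8}$$

Taking $x=0$ gives $F_\lambda(w)-F_\lambda(w+\Delta)\ge3\|\Delta\|^2-2a^2$. This proves the first claim.

If $\|\Delta\|\le a$, then (8) gives $F_\lambda(w+x)\ge B-23\|x\|^2-11a^2$. Let $x^*$ minimize $F_\lambda(w+x)+24\|x\|^2$. Comparison with $x=\Delta$ through (7) yields $\|x^*\|^2\le37a^2$. Hence

$$\|\nabla F_\lambda(w+x^*)\|=48\|x^*\|\le336\kappa\lambda\le\lambda.$$

Assumption 3.4 applies at $w+x^*$, so $\sigma(J(w))\ge s-7a\ge0.9s$. ∎

**Lemma B.2 (continuation).** On every entry to step 3 or step 5,

$$\sigma(J(w))\ge s/3,\qquad\|G(w)-u\|\le\theta.\tag{9}$$

In addition:

(a) Each continuation phase starts with $H(u)\le F_\lambda(w)$.

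(b) Step 4 moves $w$ by at most $4\kappa s$ and does not increase $H(u)$. If $\|\Delta\|=\kappa s$, it decreases $H(u)$ by at least $\kappa^2s\epsilon$.

(c) On a return to step 1, the new point $w'$ satisfies $F_\lambda(w')\le H(u)+2\kappa^2a^2$ and $\sigma(J(w'))\le0.6s$.

*Proof.* The ball in step 2 contains $G(w)$. This gives (a) and $\|G(w)-u\|\le2\tau\le\theta$. With Lemma B.1, it establishes (9) at the start of the phase.

In step 4 we have $\|A^\dagger\|\le2/s$ and $\|u-\hat G\|\le3\theta/2$, so $w$ moves by at most $4\kappa s$. By (6), the new residual is at most $\theta/2+12\kappa^2s^2\le\theta$. The new value of $\sigma(J)$ is at least $s/2-5\kappa s$. Thus (9) is preserved. The rest of (b) follows by comparison with $\Delta=0$.

For (c), Lemma A.3 applies by (9). The choice of target gives $\langle y,G(w')-u\rangle\le0$ and $\|G(w')-u\|\le2\tau$. By (5),

$$F_\lambda(w')\le H(u)+2\tau^2/\lambda\le H(u)+2\kappa^2a^2.$$

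Finally, $\sigma(J(w'))\le s/2+31\kappa s\le0.6s$. ∎

### B.2 Proof of Theorem 4.1

**Number of steps.** Use the potential $F_\lambda(w)$ during descent and $H(u)$ during continuation. It starts at or below $F(0)$ and never falls below $\inf F-1$. In particular, every phase terminates.

After a return to descent, $\sigma(J(w))$ must rise from at most $0.6s$ to at least $0.9s$. That descent phase therefore has length at least $0.3s$. By Lemma B.1 it lowers the potential by at least $0.3sa$, which is more than twice the increase allowed by Lemma B.2(c). Hence all decreases of the potential sum to at most 4. It follows that:

- there are $O(1/(\lambda s))$ phases;
- descent takes $O(\lambda^{-2})$ iterations, of total length $O(1/\lambda)$;
- continuation takes $O(1/(s\epsilon))$ iterations, of total length $O(1/\epsilon)$.

Here we used $\epsilon\le\lambda\le s$. Including the calls to Solve, the whole path has length $O(1/\epsilon)$.

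**Cost of steps 1–4.** The Jacobian estimates cost $O((\lambda^{-4}+s^{-3}\epsilon^{-1})L)$ sweeps. For the values there are two cases.

If $\epsilon\ge\lambda s$, apply Lemma A.1 with accuracy $\tau/4$ along the whole path. This supplies all values, including those needed by Solve, for $O(\tau^{-2}\epsilon^{-1}L)$ sweeps.

If $\epsilon<\lambda s$, restart Lemma A.1 in each phase, with accuracy $\tau$ for descent and $\theta/2$ for continuation. Run Solve with direct estimates. The cost is $O((\tau^{-2}/(\lambda s)+\theta^{-2}/\epsilon)L)$ sweeps.

Since $\tau^{-2}=O(\lambda^{-3}+s^{-4})$ and $\lambda=\min\{c,s\}$, the number of sweeps in either case is

$$O\Big(\frac L{c^3\max\{\epsilon,cs\}}+\frac L{s^4\epsilon}\Big).\tag{10}$$

**Cost of steps 5–6.** These use $(1+\gamma)^2/(s\epsilon)^2+O(L\eta^{-2})$ sweeps. Note that $\eta^{-2}=O(\gamma/(s\epsilon)^2)$ and $s^{-4}\epsilon^{-1}=\gamma^2/(s\epsilon)^2$. Adding (10) and multiplying by $n$ gives the stated number of calls.

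**Accuracy.** Consider $w,u,A$ on entry to step 5, and put $y=\nabla H(u)$. The last subproblem had an interior minimizer, so

$$\|A^\top y\|\le\kappa\epsilon,\qquad\|y\|\le2\kappa\epsilon/s,\qquad\|t-u\|\le2\kappa\epsilon\le2\theta.$$

Thus Lemma A.3 applies in step 5. Let $\mathcal B$ be the ball of radius $100\kappa s$ about $w$. On $\mathcal B$ we have $\|J-A\|\le105\kappa s$, and hence $\|J^\top y\|\le\epsilon$. This has two consequences.

- Every solution of $G=t$ in $\mathcal B$ lies in $S_\epsilon$, because $y\in\partial h(t)$.
- Every solution of $G=u$ in $\mathcal B$ has $\|\nabla F_\lambda\|\le\epsilon\le\lambda$, and therefore $\sigma(J)\ge s$.

We have $\|w_1-w\|\le30\kappa s$ and $\|G(w_1)-u\|\le\eta+2\kappa\epsilon\le3\kappa\gamma s^2$. Lemma A.2, with the matrix $A$, gives a solution of $G=u$ within $9\kappa\gamma s$ of $w_1$. Hence $\sigma(J(w_1))\ge(1-9\kappa\gamma)s$. It follows that $\sigma(A_1)\ge s/2$ and $\|\hat w-w_1\|\le2\eta/s\le2\kappa\gamma s$.

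The vector $t-G(w_1)$ lies in the ball onto which $\Pi$ projects. With $E=\|\bar G-G(w_1)\|$, inequality (6) gives

$$\|G(\hat w)-t\|\le\min\{E,2\eta\}+4\eta^2/s^2\le\min\{E+\kappa\gamma s\epsilon,\ 3\eta\}.$$

Apply Lemma A.2 at $\hat w$, with the matrix $J(\hat w)$ and $R=\nu=6\kappa\gamma s$. It gives a solution of $G=t$ in $\mathcal B$, and

$$\operatorname{dist}(\hat w,S_\epsilon)\le\frac{E/s+\kappa\gamma\epsilon}{1-17\kappa\gamma}.$$

The samples in step 6 are fresh, so $E/s$ has conditional root mean square at most $\epsilon/(1+\gamma)\le(1-\gamma/2)\epsilon$. The conditional mean square of the distance is therefore at most $(1-\gamma/3)\epsilon^2$.

**Failed estimates.** Stop and output 0 if the path length or the number of calls would exceed the bounds just proved. Then $\|\hat w\|=O(1/\epsilon)$ always. A minimizer of $F(w)+\epsilon\|w\|$ lies in $S_\epsilon$ and has norm at most $1/\epsilon$. For large $C_1$, failures thus contribute at most $\epsilon^3/3\le\gamma\epsilon^2/3$ to the mean square. ∎

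## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.1

Take $d=n$, $d_1=1$, $f_i=|\cdot|$ and

$$g_i(w,\xi)=\sqrt\delta\,(w_i-w_i^\star)+\xi,\qquad\xi\sim N(0,1),\qquad|w_i^\star|\le\delta^{-1/2}.$$

Assumptions 3.2–3.4 and (4) hold. At any $w\ne w^\star$, all subgradients of $F$ have norm at least $\sqrt\delta/n>\epsilon$. Hence $S_\epsilon=\{w^\star\}$.

We use the van Trees argument [22]. Draw the $w_i^\star$ independently with density $p(t)=\sqrt\delta\cos^2(\pi\sqrt\delta\,t/2)$ on $[-\delta^{-1/2},\delta^{-1/2}]$. This density has Fisher information $\pi^2\delta$. We may assume that $\hat w$ lies in the support of the prior.

Suppose the algorithm makes $N$ calls, of which $N_i$ go to block $i$. The derivative in $w_i^\star$ of the log joint density of the parameters and observations is

$$Z_i=\frac{p'(w_i^\star)}{p(w_i^\star)}-\sqrt\delta\sum_{k:\,i_k=i}\xi_k.$$

The summands are martingale differences, so $\mathbb EZ_i^2=\delta(\pi^2+\mathbb EN_i)$. Integration by parts gives $\mathbb E[(\hat w_i-w_i^\star)Z_i]=1$. Two applications of Cauchy–Schwarz yield

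$$\mathbb E\|\hat w-w^\star\|^2\ge\sum_i\frac1{\delta(\pi^2+\mathbb EN_i)}\ge\frac{n^2}{\delta(N+\pi^2n)}.$$

Requiring the left side to be at most $\epsilon^2$ proves the theorem. ∎

### C.2 The instance for Theorem 5.2

It suffices to treat $n\ge2$. Indeed, (3) turns a two-block instance into a one-block instance, with $\delta$ halved and each call simulated by two calls.

Call $n_2=\lfloor n/2\rfloor$ of the blocks *key blocks* and the others *driver blocks*. Let $r>0$, with $nr$ below a sufficiently small absolute constant. Put

$$\alpha=\sqrt{nr},\quad T=\lfloor1/(24r)\rfloor,\quad d_1=\lceil224\log(1/r)/n_2\rceil,\quad D=n_2d_1.$$

The hidden keys are unit vectors $b_1,\dots,b_T\in\{\pm D^{-1/2}\}^D$. For $v\in\mathbb R^D$, let $v^{(i)}\in\mathbb R^{d_1}$ be the part belonging to key block $i$.

The variable is $w=(x,z_1,\dots,z_T,\omega)$, with $x,z_j\in\mathbb R^D$ and $\omega=(\omega_1,\dots,\omega_n)\in\mathbb R^{nd_1}$. The key blocks will hold $x$ near a small multiple of the next key. The driver blocks will record that key in $z_j$. The variable $\omega$ will supply full rank after the last key is found.

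Fix a smooth nondecreasing function $\zeta$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. Write $\langle v\rangle_r=\sqrt{r^2+\|v\|^2}$ and $\hat x=x/\langle x\rangle_1$. Define

$$q_j=b_j^\top z_j-\tfrac12\langle z_j\rangle_r,\qquad\Gamma_j=\zeta(2-2q_j)\prod_{k<j}\zeta(q_k-2),\qquad\Theta=\sum_j\Gamma_jb_j.$$

As a function of $z_j$, $q_j$ is concave and $\frac32$-Lipschitz. Its derivative along $b_j$ is at least $\frac12$. Next define

$$\psi_j(q)=\int_0^q6r\,\zeta(t/r)\,\zeta(4-t)\,dt\quad(j<T),\qquad\psi_T(q)=\int_0^q\big[6r\,\zeta(t/r)+\zeta(t-1)\big]dt,$$

$$\phi=3+\sum_{j=1}^T\Big[r\langle z_j-\Gamma_j\hat x\rangle_r-\psi_j(q_j)\Big],\qquad R=\langle\omega\rangle_1,\qquad\chi=\zeta(-4\phi/R).$$

Since $\sum_{j<T}\psi_j\le24rT\le1$ and $\psi_T(2)<2$,

$$\phi\le0\quad\Longrightarrow\quad q_T>2.\tag{11}$$

Take $f_i=\|\cdot\|$. For a small absolute constant $\beta\le1/4$, let

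$$\tilde g_i=\begin{cases}(\phi+R)\,e_1+\beta\chi\,\omega_i&\text{for driver blocks},\\ \alpha\,(x-10r\Theta)^{(i)}+\beta\chi\,\omega_i&\text{for key blocks},\end{cases}$$

where $e_1$ is the first coordinate vector of $\mathbb R^{d_1}$. The oracle is exact on driver blocks. On key blocks it replaces $\Theta$ by $(\xi/p)\Theta$, where $\xi\sim\mathrm{Bernoulli}(p)$ and $p=r^3$.

**Lemma C.1.** There is an absolute constant $C_0$ such that $g_i=\tilde g_i/C_0$ satisfies Assumptions 3.2–3.3 and (4).

*Proof.* All constants below are independent of $n,r,T,D$.

*The gates.* The factors of $\Gamma_j$ vary only where the corresponding $q_k$ is at least $1/2$. There $\|z_k\|\ge1/2$, so these factors have bounded first and second derivatives. In particular $a_k=\zeta(q_k-2)$ satisfies $\|\nabla a_k\|^2\le C(1-a_k)$, because $1-a_k$ is nonnegative with a Lipschitz gradient.

View the $a_k$ as success probabilities of independent trials. The squared gradient norm of $\prod_{k<j}a_k$ is at most $C$ times the probability of exactly one failure. The squared Frobenius norm of the off-diagonal blocks of its Hessian is at most $2C^2$ times the probability of exactly two failures. The diagonal blocks are bounded. Hence $\Gamma_j$ has bounded first and second derivatives.

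The supports of the $\Gamma_j$ are disjoint closed sets. Indeed, the support of $\Gamma_j$ lies in $\{q_j\le1\}$, while those of all later gates lie in $\{q_j\ge2\}$. So near any point at most one gate is nonzero, and $\Theta$ has bounded first and second derivatives.

*The function $\phi$.* The maps $r\langle\cdot\rangle_r$ and $\psi_j(q_j)$, for $j<T$, have gradients $O(r)$ and Hessians $O(1)$. The extra part of $\psi_T(q_T)$ is active only when $\|z_T\|\ge1$, so its first two derivatives are $O(1)$. Locally, all but one of the summands of $\phi$ depend on separate variables. Therefore $\|\nabla\phi\|=O(1+r\sqrt T)=O(1)$ and $\|\nabla^2\phi\|=O(1)$.

*The term $\chi\omega_i$.* The function $\chi$ varies only where $|\phi|\le R/4$. There the first two derivatives of $\phi/R$ are $O(1/R)$. Since $\|\omega_i\|\le R$, the first two derivatives of $\chi\omega_i$ are bounded.

*The noise.* The error in a key block is $(1-\xi/p)\,10\alpha r\,\Theta^{(i)}$. We have $\mathbb E(1-\xi/p)^2\le r^{-3}$ and $\alpha r\|b_j^{(i)}\|=O(r^{3/2})$. The Jacobian of the error has rank at most one. This bounds both variances, and the ratios in (4), by constants.

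Finally, $\|\tilde g_i(0)\|\le5$ and $f_i\ge0$, which bounds the initial gap. ∎

Now set $r=10C_0c$. The hypothesis $nc\le\kappa_0$ makes $nr$ as small as required.

**Lemma C.2.** Suppose $w\in S_c$, or $\|\nabla F_\lambda(w)\|\le\lambda$ for some $\lambda\in(0,c]$. Then $q_T>2$ and $\sigma(\nabla\mathbf g(w))\ge\beta/(4C_0)$.

*Proof.* The gradient of the Moreau envelope of the norm is $u/\max\{\lambda,\|u\|\}$. In both cases, therefore, there are $y_i$ with $\|y_i\|\le1$ such that

$$\Big\|\frac1n\sum_i\nabla\tilde g_i^\top y_i\Big\|\le\frac r{10}\tag{12}$$

and

$$\|\tilde g_i\|>\tfrac r{10}\ \Rightarrow\ y_i=\frac{\tilde g_i}{\|\tilde g_i\|},\qquad\qquad\|y_i\|<1\ \Rightarrow\ \|\tilde g_i\|\le\tfrac r{10}\|y_i\|.\tag{13}$$

*Case 1: $\phi>0$.* We show that this is impossible. Here $\chi$ vanishes locally, and $y_i=e_1$ on the driver blocks. Let $y\in\mathbb R^D$ collect the remaining multipliers.

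Since $\|\nabla_x\phi\|\le r$, the $x$-component of (12) gives $\alpha\|y\|/n\le2r$. Thus $\|y\|\le2\alpha<1$, and (13) gives

$$\|x-10r\Theta\|\le r/5.$$

In particular $\|x\|\le11r$. At least half of the blocks are drivers, so the $z$-component of (12) gives

$$\|\nabla_z\phi\|\le r/5+O(r^2)\le r/4.\tag{14}$$

Let $j$ be the first index with $q_j<3$, or $j=T$ if there is none.

Suppose $q_j\ge r$. Differentiate $\phi$ in $z_j$ along $b_j$. The term $-\psi_j(q_j)$ contributes at most $-3r$. The terms $r\langle\cdot\rangle_r$ contribute at most $r+O(r\|x\|)$. The derivative is thus at most $-r$, contradicting (14).

Suppose instead $q_j<r$. Under small changes of $z_j$, the gate $\Gamma_j$ stays equal to 1 and all other gates stay zero. Hence $\Theta=b_j$ and $\|\hat x-10rb_j\|\le r/2$. The value of $q_j$ at $\hat x$ is then at least

$$10r-\tfrac12\sqrt{101}\,r-\tfrac34r\ge4r,$$

so $\|\hat x-z_j\|\ge2r$. Move $z_j$ toward $\hat x$ at unit speed. By concavity $q_j$ initially increases, so $-\psi_j(q_j)$ does not increase. The term $r\langle z_j-\hat x\rangle_r$ decreases at rate at least $2r/\sqrt5$. This again contradicts (14).

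In the remaining cases $\phi\le0$, so $q_T>2$ by (11). No gate then depends locally on $z_T$. Write $\partial$ for differentiation in $z_T$ along $b_T$. Then

$$\partial\Theta=0,\qquad\partial\phi\le r-\tfrac12\le-\tfrac13.\tag{15}$$

*Case 2: $-R/4\le\phi\le0$.* Now $\phi+R\ge3R/4$ and $\|\beta\chi\omega_i\|\le R/4$. By (13), $e_1^\top y_i\ge1/2$ on the driver blocks. By (15),

$$\frac1n\sum_iy_i^\top\partial\tilde g_i\le-\frac1{12}+O(\beta)\le-\frac1{20}$$

for small $\beta$. This contradicts (12).

*Case 3: $\phi<-R/4$.* Here $\chi=1$ locally. Take any $v=(v_i)\in\mathbb R^{nd_1}$. Put $V=\sum_i\nabla\tilde g_i^\top v_i$, and let $Y$ be the sum of $e_1^\top v_i$ over the driver blocks. By (15), $|Y|\le3\|V\|$. The $\omega$-component of $V$ is $\beta v+Y\nabla R$. Hence $\beta\|v\|\le4\|V\|$, as claimed. ∎

Thus Assumption 3.4 holds for all $\delta\le(\beta/(4C_0))^2$, and $S_\epsilon\subseteq\{q_T>2\}$. Any point with $q_T<0$ is at distance at least $4/3$ from $S_\epsilon$.

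### C.3 Proof of Theorem 5.2

Draw the keys independently and uniformly. Put $k=\lceil n_2/16\rceil$, and consider an algorithm making $N\le kT/(4p)$ calls. Note that $kT/(4p)=\Omega(n/c^4)$.

We couple the true interaction with a game that uses the same keys, Bernoulli variables and internal randomness. The game starts in stage 1. In stage $j$, the keys $b_1,\dots,b_{j-1}$ are disclosed. Calls are answered by the formulas of Section C.2, with $q_l$ replaced by the constant 0 for every $l\ge j$.

A *success* is a call to a key block $i$ with $\xi=1$. It discloses $b_j^{(i)}$. After $k$ successes in stage $j$, all of $b_j$ is disclosed and the next stage begins. The game stops if stage $T$ is completed.

The replacement makes $\psi_l$ vanish for $l\ge j$ and $\Gamma_l$ vanish for $l>j$. It also makes $\Gamma_j$ depend only on earlier keys. Each answer therefore depends only on disclosed information. Given the history of the game, the undisclosed signs remain independent and uniform.

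Consider a point queried or output in stage $j$, and let $l\ge j$. At most a $1/16$ fraction of the coordinates of $b_l$ is disclosed. These contribute at most $\|z_l\|/4$ to $b_l^\top z_l$. Hoeffding's inequality for the other coordinates gives

$$\Pr\{q_l\ge0\mid\text{history}\}\le e^{-D/32}\le r^7.$$

There are at most $(2N+1)T\le r^{-6}$ pairs of a point and an index. So with probability at least $3/4$, all of them have $q_l<0$. In that event, the true functions and those of the game agree near every query, and the two interactions coincide.

The expected number of successes is at most $pN\le kT/4$. By Markov's inequality, stage $T$ is completed with probability at most $1/4$.

With probability at least $1/2$, the true output therefore has $q_T<0$ and lies at distance more than 1 from $S_\epsilon$. Averaging over the keys gives a fixed instance with this property. ∎
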